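\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\newcommand{\Ltwo}{\boldsymbol{\rm L}_{2}}
\newcommand{\Ltwoe}{\boldsymbol{\rm L}_{2e}}
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\KK}{\mathcal K}
\newcommand{\LL}{\mathcal L}
\newcommand{\BB}{\mathcal B}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\title{The converse of the IQC theorem for nonlinear fading-memory systems in structured linear environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a converse of the integral quadratic constraint (IQC) theorem for nonlinear systems. Let a causal time-invariant system have finite $\Ltwo$-gain and fading memory. Let its environment be any stable linear time-invariant system whose frequency response lies in a given compact convex set of matrices. This set must contain zero, be closed under conjugation and have interior in its complex span. If each closed loop has finite gain, then one bounded frequency-dependent multiplier separates the system from all the environments. For well-posed loops such multipliers give the worst-case gain exactly. The proof rests on a frequency-wise S-procedure lossless theorem, obtained by timing copies of trajectories with the help of Gauss sums. We also determine when the multiplier reduces to a scaling. With $n_s$ repeated scalar blocks and $n_f$ full blocks, the scaled small-gain condition is necessary for all such systems exactly when $2n_s+n_f\le2$. Likewise, strict passivity up to one filter per port is necessary for uniform stability with independent passive linear environments at one or two ports, but not at three.
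\end{abstract}

\section{Introduction}

The passivity and small-gain theorems, with or without multipliers, are instances of the {\it integral quadratic constraint} (IQC) theorem \cite{MR}. A feedback loop is certified by a quadratic form in the frequency domain that is nonnegative on the given system and negative on its environment. A {\it converse} theorem says that nothing is lost in this way: stability with every environment in a class forces such a certificate to exist.

Converse theorems are well developed when the given system is {\it linear}. Colgate and Hogan \cite{CH}, motivated by robots in contact with unknown objects, showed that passivity is necessary for stability with all passive linear time-invariant (LTI) environments. Khong and van der Schaft \cite{KS} used the S-procedure lossless theorem of Megretski and Treil \cite{MT} to treat certain linear time-varying systems in nonlinear environments; see \cite{CL,KK} for related results. For LTI systems and {\it structured} LTI environments, general quadratic separators are exact \cite{IH}; see also \cite{HS,RM}. Scalings are exact for $n_s$ repeated scalar and $n_f$ full complex blocks when $2n_s+n_f\le3$ \cite{PD}, and for any number of full blocks if these may vary slowly in time \cite{PT}. For a {\it nonlinear} given system there are converse small-gain theorems under fading memory \cite{Sh,SZ}, and a partial converse passivity theorem \cite{St}. There the destabilizing environment may itself be nonlinear or time-varying.

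This paper treats a nonlinear system in a structured LTI environment. Examples are a robot touching several unknown elastic structures, and a nonlinear plant with several pieces of unmodelled linear dynamics. The usual arguments break down here. An LTI environment imposes constraints at every frequency, whereas the S-procedure deals with finitely or countably many integral constraints \cite{MT,KSu}. Nor can frequencies be examined one by one, because the trajectories of a nonlinear system cannot be filtered, or even scaled.

Our main result, Theorem~\ref{thm:iqc}, is that the IQC theorem nevertheless has a converse. It holds for time-invariant systems with finite gain and fading memory, and for environments specified by a compact convex set of complex frequency response values (Definition~\ref{def:value}). Any number of full and repeated complex blocks is allowed; real parametric uncertainty is not. No uniform bound on the closed-loop gains is assumed, provided that infinite-dimensional environments are admitted. The multipliers are bounded but need not be rational. To our knowledge no converse of this kind has been published for nonlinear systems.

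The underlying S-procedure is proved in Section~\ref{sec:S}, and the converse IQC theorem in Section~\ref{sec:iqc}. Section~\ref{sec:scal} decides, for every block structure, whether the classical scaled small-gain condition is necessary for this class of systems. The threshold is $2n_s+n_f\le2$, one less than in the linear case. The same section gives the corresponding converse passivity theorems, and Section~\ref{sec:con} concludes.

\section{Preliminaries}

We use the input-output setting of \cite{KS}. Thus $\Ltwo^n$ consists of the square-integrable $\mathbb R^n$-valued signals on $[0,\infty)$, with norm $\|\cdot\|_2$, and $\Ltwoe^n$ is the extended space. Truncation at $T$ is $P_T$, and the right shift by $\tau$ is $S_\tau$. Integrals without limits are over frequencies $\omega\in(0,\infty)$, and the Fourier transform is normalized by $\|f\|_2^2=\int|\hat f|^2$. For matrices, $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_1$ are the Frobenius, operator and trace norms. We write $\Pi[x]:=x^*\Pi x$.

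A {\it system} is a causal map $\Sigma:\Ltwoe^{m_1}\to\Ltwoe^{m_2}$ with $\Sigma(0)=0$. Its {\it gain} is the least $\gamma$ such that $\|P_T\Sigma u\|_2\le\gamma\|P_Tu\|_2$ for all $u,T$. If the gain is finite, the {\it graph} of $\Sigma$ is $\GG:=\{(u,\Sigma u)\mid u\in\Ltwo\}$. Such a system, with $m_1=m_2$, is {\it passive} if $\langle u,y\rangle\ge0$ on $\GG$. It is {\it output strictly passive} if $\langle u,y\rangle\ge\epsilon\|y\|_2^2$, and {\it strictly passive} if $\langle u,y\rangle\ge\epsilon(\|u\|_2^2+\|y\|_2^2)$, for some $\epsilon>0$. By causality these inequalities also hold on finite horizons.

\begin{defn}
A set $\HH\subset\Ltwo^n$ has {\it fading memory} if $0\in\HH$, $S_\tau\HH\subset\HH$ for all $\tau\ge0$, and every finite list $f_0,\dots,f_{R-1}\in\HH$ satisfies
\begin{equation}\label{eq:fm}
\dist\Big(\sum_{l=0}^{R-1}S_{lT}f_l,\ \HH\Big)\to0\qquad\text{as }T\to\infty .
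\end{equation}
A {\it fading-memory system} is a time-invariant system with finite gain whose graph has fading memory.
\end{defn}

The products $\HH^K$, and images of $\HH$ under constant real matrices, inherit this property.

\begin{remark}\label{rem:fm}
Condition \eqref{eq:fm} holds if the response to widely separated inputs tends to the sum of the separate responses. This covers cascades of stable LTI filters and globally Lipschitz static maps vanishing at zero. It also covers finite-gain systems
\[
\dot x=a(x)+B(x)u,\qquad y=c(x)+E(x)u,\qquad x(0)=0,
\]
with locally Lipschitz data and $c(0)=0$, if the origin is locally exponentially stable for $u=0$ and $x(t)\to0$ for every $u\in\Ltwo$. Indeed, then $\Sigma P_Tu\to\Sigma u$ in $\Ltwo$, so it is enough to check \eqref{eq:fm} for compactly supported inputs. Each of these pulses starts from a state that tends to zero as $T\to\infty$, and continuous dependence together with exponential decay gives \eqref{eq:fm}.
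\end{remark}

A {\it linear environment} is an LTI system $\Delta$ with finite gain. We identify it with its transfer function, which is bounded and analytic on $\operatorname{Re}s>0$ and real for real $s$. The closed loop $\Sigma\|\Delta$ is
\[
u=e_1-y_2,\qquad y=\Sigma u,\qquad y_2=\Delta(e_2+y),
\]
and its gain is that of the relation from $(e_1,e_2)$ to $(y,y_2)$ on $\Ltwoe$. Since $u+\Delta y=e_1-\Delta e_2$, this gain is finite if and only if, for some $\gamma$,
\begin{equation}\label{eq:gain}
\|P_Ty\|_2\le\gamma\|P_T(u+\Delta y)\|_2\qquad\text{for all }u\in\Ltwoe,\ y=\Sigma u,\ T\ge0 .
\end{equation}
The least such $\gamma$, denoted $\gamma(\Delta)$, is the gain from $e_1$ to $y$ when $e_2=0$. The loop is {\it well-posed} if $I+\Delta\Sigma$ has a causal inverse on $\Ltwoe$. Well-posedness is assumed only where stated. We recall the homotopy argument of \cite{MR}.

\begin{lemma}\label{lem:hom}
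Let $\Sigma$ have finite gain. Suppose that, for all $\lambda\in[0,1]$, the loop $\Sigma\|\lambda\Delta$ is well-posed and $\|y\|_2\le\gamma\|u+\lambda\Delta y\|_2$ on $\GG$. Then $\gamma(\Delta)\le\gamma$.
\end{lemma}

\begin{proof}
If $\gamma(\lambda\Delta)<\infty$, the solution with input $P_Te_1$ lies in $\GG$, so $\gamma(\lambda\Delta)\le\gamma$ by causality. This gives $\gamma(\lambda'\Delta)\le2\gamma$ whenever $2\gamma\|\Delta\|_\infty|\lambda-\lambda'|\le1$. Start at $\lambda=0$ and repeat.
\end{proof}

Repeating a signal $R$ times with period $T$ multiplies its transform by $\sum_{l<R}e^{-il\omega T}$. The squared modulus of this factor is $Rk_R(\omega T)$, where $k_R$ is the Fej\'er kernel. Let $g(\omega,t)$ be measurable in $\omega$, continuous and $2\pi$-periodic in $t$, with $\sup_t|g(\cdot,t)|$ integrable. Then for every integer $p\ge1$,
\begin{equation}\label{eq:avg}
\lim_{R\to\infty}\lim_{T\to\infty}\int k_R(p\omega T)\,g(\omega,\omega T)
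=\frac1p\sum_{\xi=0}^{p-1}\int g(\omega,2\pi\xi/p).
\end{equation}
Indeed, the inner limit averages $k_R(pt)g(\omega,t)$ over $t$, by trigonometric approximation and the Riemann--Lebesgue lemma. The outer limit is Fej\'er's theorem.

\section{A frequency-wise S-procedure lossless theorem}\label{sec:S}

Call $\varphi:\C^n\to\mathbb R$ {\it homogeneous} if, for some $C$,
\begin{equation}\label{eq:hom}
\varphi(\lambda x)=|\lambda|^2\varphi(x)\quad(\lambda\in\C),\qquad
|\varphi(x)-\varphi(x')|\le C|x-x'|\,(|x|+|x'|).
\end{equation}
The minimum of a compact family of Hermitian forms is an example. Call $\varphi$ {\it valid} on $\HH$ if $\int\varphi(\hat f)\ge0$ for all $f\in\HH$. By \eqref{eq:hom} this integral is Lipschitz in $f$ on bounded sets, so the signals in \eqref{eq:fm} may be substituted into it with an error that vanishes as $T\to\infty$.

For a matrix $Q\succeq0$ define the convex roof
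\[
\check\varphi(Q):=\inf\Big\{\sum_k\varphi(x_k)\ \Big|\ \sum_kx_kx_k^*=Q\Big\},
\]
where the sums are finite. Let $\mathcal C(\HH)$ be the convex cone generated by the spectral densities $\hat f\hat f^*$, $f\in\HH$. A {\it multiplier} is a bounded measurable Hermitian matrix function $\Pi(\omega)$.

\begin{thm}[Frequency-wise S-procedure]\label{thm:S}
Let $\HH$ have fading memory and let $\varphi$ be homogeneous. The following are equivalent:
\begin{enumerate}
\item[\rm(i)] $\varphi$ is valid on $\HH$;
\item[\rm(ii)] $\int\check\varphi(Q(\omega))\ge0$ for all $Q\in\mathcal C(\HH)$;
\item[\rm(iii)] for every $\epsilon>0$ there is a multiplier $\Pi$ with $\int\Pi[\hat f]\ge0$ for all $f\in\HH$, and $\Pi(\omega)[x]\le\varphi(x)+\epsilon|x|^2$ for all $x$ and almost all $\omega$.
\end{enumerate}
\end{thm}

Thus every homogeneous frequency-domain inequality satisfied by $\HH$ follows from IQCs. The hard step is (i)$\Rightarrow$(ii). As in \cite{MT}, we add trajectories that are far apart in time. For a quadratic $\varphi$ their interference averages out. For a general $\varphi$ it does not, and we must control it at each frequency by timing alone. This takes four lemmas. Throughout, $\HH$ has fading memory and $\zeta_p:=e^{2\pi i/p}$.

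\begin{lemma}\label{lem:dft}
If $\varphi$ is valid on $\HH$ and $f_x\in\HH$ for $x\in\Z_p^r$, then
\[
\sum_{\xi\in\Z_p^r}\int\varphi\Big(\sum_{x\in\Z_p^r}\zeta_p^{\,\xi\cdot x}\hat f_x\Big)\ge0 .
\]
\end{lemma}

\begin{proof}
For $r=1$, substitute $\sum_{l<Rp}S_{lT}f_{l\bmod p}$ and apply \eqref{eq:avg} with $g(\omega,t)=\varphi(\sum_{x<p}e^{-ixt}\hat f_x(\omega))$. The result says that the homogeneous function $(X_x)_x\mapsto\sum_\xi\varphi(\sum_x\zeta_p^{\xi x}X_x)$ is valid on $\HH^p$. Since $\HH^p$ has fading memory, induction on $r$ applies.
\end{proof}

Let $N$ be an odd prime and $p\equiv1\pmod N$ a prime. Let $\chi$ be a character of order $N$ of $\Z_p^\times$, and $\rho$ the quadratic character. Characters are extended by zero. For a nontrivial character $\psi$, the Gauss sum $G(\psi):=\sum_x\psi(x)\zeta_p^x$ satisfies
\begin{equation}\label{eq:gauss}
|G(\psi)|^2=p,\qquad\sum_x\psi(x)\zeta_p^{\xi x}=\bar\psi(\xi)G(\psi).
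\end{equation}
See \cite{IR} for these and the other arithmetic facts used below. The next lemma belongs to the classical theory of multiplicative relations between Gauss sums \cite{Ya}; we include a proof.

\begin{lemma}\label{lem:gauss}
Let $v_j:=G(\chi^j\rho)/G(\chi^j)$ for $0<j<N/2$. The vectors $(v_j^r)_j$, $r\ge1$, are dense in the torus of dimension $(N-1)/2$.
\end{lemma}

\begin{proof}
By Kronecker's theorem we must show that $\prod_jv_j^{n_j}=1$, with integers $n_j$, forces $n=0$. For $j\not\equiv0\pmod N$, the Jacobi sum $J_j:=\sum_x\chi^j(x)\rho(1-x)\in\Z[\zeta_N]$ equals $G(\chi^j)G(\rho)/G(\chi^j\rho)$. Also $J_jJ_{-j}=p$ and $G(\rho)^4=p^2$, so $v_j^4=(J_{-j}/J_j)^2$. Applying the automorphism $\zeta_N\mapsto\zeta_N^c$ gives
\begin{equation}\label{eq:rel}
\prod_{0<j<N/2}(J_{cj}/J_{-cj})^{2n_j}=1\qquad(c\in\Z_N^\times).
\end{equation}
There is a ring homomorphism $\Z[\zeta_N]\to\Z_p$ that sends $\chi(x)$ to $x^{(p-1)/N}$. Let $\mathfrak p$ be its kernel. The image of $J_j$ is $\sum_{x\in\Z_p}x^{j(p-1)/N}(1-x)^{(p-1)/2}$. For $0<j<N/2$ this is zero, because the summand has degree less than $p-1$. As $p$ is unramified in $\mathbb Q(\zeta_N)$, it follows that $J_j$ has order one at $\mathfrak p$ and $J_{-j}$ has order zero.

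Put $s(j):=\sgn\sin(2\pi j/N)$ and extend $n$ to an odd function on $\Z_N^\times$. Taking orders in \eqref{eq:rel} gives $\sum_jn_js(cj)=0$ for all $c$. Hence every odd character $\psi$ modulo $N$ satisfies
\[
\Big(\sum_jn_j\bar\psi(j)\Big)\Big(\sum_c\psi(c)s(c)\Big)=0 .
\]
By the series $\sgn\sin t=\frac4\pi\sum_{l\text{ odd}}l^{-1}\sin lt$ and \eqref{eq:gauss} for the modulus $N$, the second factor is $\frac4{\pi i}G(\psi)(1-\bar\psi(2)/2)L(1,\bar\psi)$. This is nonzero by Dirichlet's theorem $L(1,\bar\psi)\ne0$. So the odd function $n$ is orthogonal to all odd characters, and $n=0$.
\end{proof}

The Gauss sums allow two trajectories to be mixed by an angle that depends freely on frequency. For $X=(X_0,X_1)$ put
\begin{align*}
\varphi_\theta(X)&:=\varphi(X_0\cos\theta+iX_1\sin\theta)+\varphi(iX_0\sin\theta+X_1\cos\theta)\\
&\phantom{:}=\sum_\pm\varphi\Big(\frac{X_0+X_1}2\pm e^{-2i\theta}\frac{X_0-X_1}2\Big).
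\end{align*}

\begin{lemma}\label{lem:rot}
If $\varphi$ is valid on $\HH$, then $\min_\theta\varphi_\theta$ is valid on $\HH^2$.
\end{lemma}

\begin{proof}
Fix $f\in\HH^2$. A minimizing angle can be chosen measurably in $\omega$, and is then an almost everywhere limit of continuous functions. So it suffices to prove $\int\varphi_{\theta(\omega)}(\hat f)\ge0$ for every continuous $\theta:[0,\infty)\to\mathbb R$.

Fix $h>0$ and $N,p,\chi$ as above, and put $T:=Nh$. For $x\in\Z_p^r$ write $[x]:=x_1\cdots x_r$. If $[x]\ne0$, define $a(x)\in\{0,\dots,N-1\}$ and $\kappa(x)\in\{0,1\}$ by
\[
\chi([x])=\zeta_N^{-a(x)},\qquad\rho([x])=(-1)^{\kappa(x)} .
\]
Given any $g=(g_0,g_1)\in\HH^2$, apply Lemma~\ref{lem:dft} to the signals $S_{ha(x)}g_{\kappa(x)}$, using the zero signal if $[x]=0$. This gives $\int\Psi_r(\omega,\hat g(\omega))\ge0$, where
\[
\Psi_r(\omega,X):=\frac2{p^r(p-1)^r}\sum_{\xi\in\Z_p^r}
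\varphi\Big(\sum_{[x]\ne0}\zeta_p^{\,\xi\cdot x}e^{-i\omega ha(x)}X_{\kappa(x)}\Big).
\]
By \eqref{eq:hom} and Parseval's identity on $\Z_p^r$, uniformly in $r$,
\begin{equation}\label{eq:lip}
|\Psi_r(\omega,X)|\le C|X|^2,\qquad
|\Psi_r(\omega,X)-\Psi_r(\omega',X)|\le2CT|\omega-\omega'|\,|X|^2 .
\end{equation}
At $\omega_j:=2\pi j/T$, $0<j<N/2$, we have $e^{-i\omega_jha(x)}=\chi^j([x])$. By \eqref{eq:gauss} the inner sum is then
\[
\bar\chi^j([\xi])\,G(\chi^j)^r\Big(\frac{X_0+X_1}2+\rho([\xi])\,v_j^r\,\frac{X_0-X_1}2\Big).
\]
Each sign of $\rho([\xi])$ occurs $(p-1)^r/2$ times. Therefore $\Psi_r(\omega_j,\cdot)=\varphi_\vartheta$, where $e^{-2i\vartheta}=v_j^r$.

By Lemma~\ref{lem:gauss}, let $r$ run through a sequence along which $v_j^r\to e^{-2i\theta(\omega_j)}$ for all $j$. The intervals $|\omega-\omega_j|\le\pi/T$ cover $I_N:=[\pi/T,\pi/h]$. With $\delta(t):=\dist(t,2\pi\Z)$, we obtain from \eqref{eq:lip} that
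\begin{equation}\label{eq:almost}
\int\varphi_{\theta(\omega)}(\hat g)
+\int\big(\eta_N+2C\delta(\omega T)+2C\,\mathbf 1_{\omega\notin I_N}\big)|\hat g|^2\ge0
\qquad(g\in\HH^2).
\end{equation}
Here $\eta_N$ accounts for replacing $\theta(\omega_j)$ by $\theta(\omega)$. It tends to zero as $N\to\infty$, because $\theta$ is uniformly continuous on $[0,\pi/h]$.

The left side of \eqref{eq:almost} is Lipschitz in $g$ on bounded sets, uniformly in $N$. By \eqref{eq:fm} we may therefore substitute $g=\sum_{l<R}S_{lT}f$ and let $N\to\infty$ with $h,R$ fixed. Divide by $R$ and let $R\to\infty$. Since $\delta(0)=0$, \eqref{eq:avg} gives
\[
\int\varphi_{\theta(\omega)}(\hat f)+2C\int_{\pi/h}^\infty|\hat f|^2\,d\omega\ge0 .
\]
Finally let $h\to0$.
\end{proof}

We next pass to arbitrary unitary mixing. The use of Pauli matrices to absorb the uncontrolled sign is borrowed from measurement-based quantum computation \cite{RB}. The columns of a matrix $X$ are denoted by $X_k$.

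\begin{lemma}\label{lem:unit}
If $\varphi$ is valid on $\HH$ and $K=2^d$, then $X\mapsto\min_{V\in U(K)}\sum_k\varphi((XV)_k)$ is valid on $\HH^K$.
\end{lemma}

\begin{proof}
Index the columns by $\Z_2^d$. For $a,b\in\Z_2^d$ define matrices $A_a,B_b$ by $(XA_a)_k=X_{k+a}$ and $(XB_b)_k=(-1)^{b\cdot k}X_k$. The Hermitian matrices of the form $i^lA_aB_b$ are the Pauli matrices. They square to $I$, any two commute or anticommute, and they span the Hermitian matrices.

Let $\mathcal V$ be the set of homogeneous $\psi$ that are valid on $\HH^K$ and satisfy $\psi(X\sigma)=\psi(X)$ for all Pauli $\sigma$. It contains $\psi_0(X):=\sum_k\varphi(X_k)$. Define
\[
(M_\sigma\psi)(X):=\min_\theta\psi(Xe^{i\theta\sigma}),\qquad
(F_\sigma\psi)(X):=\psi(Xe^{i\pi\sigma/4})=\psi(Xe^{-i\pi\sigma/4}).
\]
The last equality holds because $e^{i\pi\sigma/2}=i\sigma$. Both operations preserve homogeneity. They also preserve Pauli invariance, since $\tau e^{i\theta\sigma}=e^{\pm i\theta\sigma}\tau$ for Pauli $\tau$.

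Apply Lemma~\ref{lem:rot} to $\psi\in\mathcal V$ and the set $\HH^K$. If $\sigma=A_a$, which permutes the entries of a tuple, the identity
\[
\psi_\theta(X,X\sigma)=2\psi(Xe^{i\theta\sigma})
\]
shows that $M_\sigma$ and $F_\sigma$ preserve $\mathcal V$. If $\sigma=B_b$, then $(I\pm\sigma)/2$ replaces some entries by $0\in\HH$, and
\[
\psi_{-\pi/4}\big(X(I+\sigma)/2,\ X(I-\sigma)/2\big)=(F_\sigma\psi)(X)
\]
shows that $F_\sigma$ preserves $\mathcal V$.

If $\sigma$ and $\tau$ anticommute, then $e^{i\pi\tau/4}\sigma e^{-i\pi\tau/4}=i\tau\sigma$, so $F_\tau M_\sigma F_\tau=M_{i\tau\sigma}$. Taking $\sigma=A_a$ and $\tau=B_b$ shows that $M_{\sigma'}$ preserves $\mathcal V$ for $\sigma'\propto A_aB_b$ with $a\cdot b=1$. If $a\cdot b=0$ and $b\ne0$, choose $c$ with $c\cdot b=1$, and take $\sigma\propto A_{a+c}B_b$ and $\tau=A_c$. Hence every $M_\sigma$ preserves $\mathcal V$.

By the inverse function theorem, the ordered products $\prod_\sigma e^{i\theta_\sigma\sigma}$ over a Pauli basis cover a neighbourhood of $I$ in $U(K)$. This group is compact and connected, so a finite power of that neighbourhood is all of it. Applying the corresponding finite sequence of operations $M_\sigma$ to $\psi_0$ proves the lemma.
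\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:S}]
(iii)$\Rightarrow$(i) follows by integrating and letting $\epsilon\to0$.

For the other implications, note that $\check\varphi$ is sublinear and $|\check\varphi(Q)|\le C\tr Q$. We use the Powers--St{\o}rmer inequality \cite{PS}
\begin{equation}\label{eq:PS}
|Q^{1/2}-Q'^{1/2}|^2\le\|Q-Q'\|_1\qquad(Q,Q'\succeq0).
\end{equation}
After zero columns are appended, any $X'$ with $X'X'^*=Q'$ has the form $Q'^{1/2}W$ with $WW^*=I$. Comparing it with $Q^{1/2}W$ by means of \eqref{eq:hom} and \eqref{eq:PS} gives, for every $\epsilon>0$,
\begin{equation}\label{eq:roof}
\check\varphi(Q)\le\check\varphi(Q')+\epsilon\tr Q'+C_\epsilon\|Q-Q'\|_1,\qquad C_\epsilon:=C+C^2/\epsilon .
\end{equation}
In particular $\check\varphi$ is continuous.

(i)$\Rightarrow$(ii). Let $Q=\sum_k\hat f_k\hat f_k^*$, and extend the list of the $f_k$ by zeros to length $K=2^d$. Two $n\times K$ matrices with the same product $XX^*$ differ by a unitary right factor. So the minimum in Lemma~\ref{lem:unit} decreases to $\check\varphi(Q(\omega))$ as $d\to\infty$, and dominated convergence gives (ii) for this $Q$. Rational coefficients follow by repetition and scaling, and real coefficients by continuity.

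(ii)$\Rightarrow$(iii). For Hermitian $M$ define
\[
\phi(M):=\inf_{Q'\succeq0}\big\{\check\varphi(Q')+\epsilon\tr Q'+C_\epsilon\|M-Q'\|_1\big\}.
\]
This function is sublinear and $|\phi(M)|\le C_\epsilon\|M\|_1$. By \eqref{eq:roof}, $\phi(Q)\ge\check\varphi(Q)$ for $Q\succeq0$. On integrable Hermitian matrix functions put
\[
\Phi(M):=\inf_{Q\in\mathcal C(\HH)}\int\phi(M+Q).
\]
By (ii), $\Phi(M)\ge-\int\phi(-M)$, so $\Phi$ is finite and sublinear. The Hahn--Banach theorem gives a linear functional $\ell\le\Phi$. It is bounded, so $\ell(M)=\int\tr\Pi M$ for a multiplier $\Pi$. For $Q\in\mathcal C(\HH)$ we have $\ell(-Q)\le\Phi(-Q)\le0$, which is the IQC. Testing with $M=\mathbf 1_E\,xx^*$, for sets $E$ of finite measure and countably many dense $x$, gives $\Pi(\omega)[x]\le\phi(xx^*)\le\varphi(x)+\epsilon|x|^2$ almost everywhere.
\end{proof}

\section{An IQC as a necessary condition for stable interaction}\label{sec:iqc}

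We describe a class of environments by the possible values of their frequency responses, as in \cite{HS}.

\begin{defn}\label{def:value}
A {\it value set} is a compact convex set $\KK\subset\C^{m_1\times m_2}$ that contains $0$, is closed under entrywise conjugation, and has nonempty interior in its complex linear span. The class $\LL(\KK)$ consists of the linear environments with $\Delta(i\omega)\in\KK$ almost everywhere, or equivalently $\Delta(s)\in\KK$ for $\operatorname{Re}s>0$.

A {\it $\gamma$-multiplier} for $\HH\subset\Ltwo^{m_1+m_2}$ and $\KK$ is a multiplier $\Pi$ such that
\begin{align}
\int\Pi[\hat u,\hat y]&\ge0&&\text{for all }(u,y)\in\HH,\label{eq:m1}\\
\Pi(\omega)[u,y]&\le\gamma^2|u+Zy|^2-|y|^2&&\text{for all vectors $u,y$, all $Z\in\KK$, a.e. }\omega.\label{eq:m2}
\end{align}
\end{defn}

Norm balls with any pattern of full and repeated complex blocks are value sets. So are their subsets defined by passivity, $Z+Z^*\succeq0$, or reciprocity, $Z=Z^T$, when the blocks are square. Setting $u=-Zy$ in \eqref{eq:m2} shows that $\Pi$ is strictly negative on every environment, as the IQC theorem requires.

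\begin{thm}\label{thm:iqc}
Let $\Sigma$ be a fading-memory system and $\KK$ a value set. If $\Sigma\|\Delta$ has finite gain for each $\Delta\in\LL(\KK)$, then for some $\gamma$ there is a $\gamma$-multiplier for $\GG$ and $\KK$. If all these loops are well-posed, the converse holds too, and
\[
\sup_{\Delta\in\LL(\KK)}\gamma(\Delta)=\inf\{\gamma>0\mid\text{there is a $\gamma$-multiplier for $\GG$ and $\KK$}\}.
\]
\end{thm}

Give $\LL(\KK)$ the topology of locally uniform convergence on $\operatorname{Re}s>0$. By Montel's theorem it is a compact metrizable space. The following lemma removes the causality constraint on the environment.

\begin{lemma}\label{lem:open}
Let $\HH$ have fading memory. Suppose that $\|y\|_2\le\gamma_0\|u+\Delta y\|_2$ for all $(u,y)\in\HH$ and all $\Delta$ in a nonempty open subset $\mathcal O$ of $\LL(\KK)$. Then for every $\gamma>\gamma_0$ there is a $\gamma$-multiplier for $\HH$ and $\KK$.
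\end{lemma}

\begin{proof}
We first show that $\varphi(u,y):=\gamma_0^2\min_{Z\in\KK}|u+Zy|^2-|y|^2$ is valid on $\HH$. Fix $f=(u,y)\in\HH$ and choose a minimizer measurably in $\omega$. Extend it to $\omega<0$ by conjugation, restrict it to $[-\pi/h,\pi/h]$ with $h$ small, and take Fej\'er means. This reduces the claim to
\begin{equation}\label{eq:noncausal}
\|y\|_2^2\le\gamma_0^2\int|\hat u+Z(i\omega)\hat y|^2
\end{equation}
for functions $Z(s)=\sum_{|l|\le L}Z_le^{-slh}$ with real $Z_l$ and $Z(i\omega)\in\KK$.

Let $Z^\circ$ be a real interior point of $\KK$ in its complex span; the real part of any interior point will do. Take $\Delta_0\in\mathcal O$, and $\eta>0$ so small that $\eta Z^\circ+(1-\eta)\Delta_0\in\mathcal O$. For $0<a<1$ let
\[
q(z):=\frac{\log(1-az)}{\log(1-a)},\qquad
\Delta_T(s):=\eta Z^\circ+(1-\eta)\big[\Delta_0(s)+q(e^{-sT})\big(Z(s)-\Delta_0(s)\big)\big].
\]
Since $q(0)=0$, $\Delta_T$ is a linear environment for $T\ge Lh$. As $a\to1$, the values of $q$ on the closed unit disc approach the segment $[0,1]$ uniformly. On the imaginary axis the bracket is then uniformly close to $\KK$, within its complex span. We can therefore fix $a$ such that $\Delta_T\in\LL(\KK)$ for all $T\ge Lh$.

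As $T\to\infty$ we have $\Delta_T\to\eta Z^\circ+(1-\eta)\Delta_0$, so eventually $\Delta_T\in\mathcal O$. Apply the hypothesis to $\Delta_T$ and, using \eqref{eq:fm}, to $\sum_{l<R}S_{lT}f$. Since $q(1)=1$, \eqref{eq:avg} gives \eqref{eq:noncausal} with $\eta Z^\circ+(1-\eta)Z$ in place of $Z$. Letting $\eta\to0$ proves validity.

Theorem~\ref{thm:S} now gives a multiplier satisfying \eqref{eq:m1} and $\Pi[u,y]\le\varphi(u,y)+\epsilon(|u|^2+|y|^2)$. With $k:=\max_\KK\|Z\|$, it follows that for all $Z\in\KK$
\[
\Pi[u,y]\le(\gamma_0^2+2\epsilon)|u+Zy|^2-\big(1-\epsilon(1+2k^2)\big)|y|^2 .
\]
For small $\epsilon$, a positive multiple of $\Pi$ satisfies \eqref{eq:m2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iqc}]
{\it Sufficiency} is the IQC theorem. A $\gamma$-multiplier gives $\|y\|_2\le\gamma\|u+\Delta y\|_2$ on $\GG$ for all $\Delta\in\LL(\KK)$. This class is convex and contains $0$, so for well-posed loops Lemma~\ref{lem:hom} gives $\gamma(\Delta)\le\gamma$.

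To prove {\it necessity}, let $E_\gamma:=\{\Delta\in\LL(\KK)\mid\gamma(\Delta)\le\gamma\}$. If $\Delta_n\to\Delta$ in $\LL(\KK)$, then $P_T\Delta_ny\to P_T\Delta y$ for every $y\in\Ltwoe$, by Plancherel's theorem on $\operatorname{Re}s=1$ and dominated convergence. By \eqref{eq:gain}, each $E_\gamma$ is thus closed. The sets $E_1,E_2,\dots$ cover $\LL(\KK)$, so one of them has an interior point by Baire's theorem. Lemma~\ref{lem:open} supplies the multiplier.

Finally, if $\gamma_0:=\sup\gamma(\Delta)$ is finite, Lemma~\ref{lem:open} with $\mathcal O=\LL(\KK)$ gives a $\gamma$-multiplier for every $\gamma>\gamma_0$. Together with sufficiency this proves the formula.
\end{proof}

\begin{remark}
The rational elements of $\LL(\KK)$ are dense in it, as one sees by taking Fej\'er means in the variable $(1-s)/(1+s)$. Since $E_\gamma$ is closed, a {\it uniform} gain bound over the finite-dimensional environments alone already forces a multiplier to exist.
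\end{remark}

\section{The converse of the scaled small-gain and passivity theorems}\label{sec:scal}

In practice multipliers are mostly sought in the form of scalings. We now decide when this restriction is harmless. Let $m_1=m_2=m$ and
\[
\BB:=\big\{Z=\diag(\delta_1I,\dots,\delta_{n_s}I,Z_1,\dots,Z_{n_f})\ \big|\ \|Z\|\le1\big\}.
\]
The blocks are complex and square, and the repeated scalar blocks have size at least two. A {\it scaling} is an LTI system $D$ such that $D$ and $D^{-1}$ are causal with finite gain and $D(s)$ commutes with $\BB$. Thus $D$ is block diagonal, with a scalar filter at each full block.

\begin{thm}\label{thm:sg}
Let $\alpha>0$.
\begin{enumerate}
\item[\rm(a)] Let $2n_s+n_f\le2$ and let $\Sigma$ be a fading-memory system. Then $\Sigma\|\Delta$ has finite gain for each $\Delta\in\LL(\alpha\BB)$ if and only if $D\Sigma D^{-1}$ has gain $<1/\alpha$ for some scaling $D$.
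\item[\rm(b)] Let $2n_s+n_f\ge3$. Then there is a finite-dimensional, globally Lipschitz fading-memory system $\Sigma$ whose loops with $\Delta\in\LL(\alpha\BB)$ are well-posed with uniformly bounded gain, although the infimum of the gain of $D\Sigma D^{-1}$ over all scalings exceeds $1/\alpha$.
\end{enumerate}
\end{thm}

We use the fact that every square matrix is unitarily similar to one with constant diagonal \cite[Theorem 1.3.4]{HJ}. Applied to $X^*(H_1+iH_2)X$, it has the following consequence.
\begin{itemize}
\item[(E)] Given $X$ and two Hermitian forms $H_1,H_2$, there is a unitary $V$ such that each form is constant over the columns of $XV$.
\end{itemize}

\begin{lemma}\label{lem:D}
Suppose there is a $\gamma$-multiplier $\Pi$ for $\HH$ and $\BB$. Assume either that $n_s=0$ and $n_f\le2$, or that $n_s=1$, $n_f=0$ and $\HH$ is the graph of a system. Then some scaling $D$ satisfies
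\begin{equation}\label{eq:D}
\|Du\|_2^2-\|Dy\|_2^2\ge\tfrac12\big(\|u\|_2^2+\|y\|_2^2\big)\qquad\text{for all }(u,y)\in\HH .
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal W$ be the set of matrices $0\preceq W\preceq I$ that commute with $\BB$. Denote the two diagonal blocks of a matrix $Q\succeq0$ by $Q_u,Q_y$. We claim that for almost all $\omega$ and all $Q\succeq0$,
\begin{equation}\label{eq:point}
\tr\Pi(\omega)Q\le\gamma^2\max_{W\in\mathcal W}\tr W(Q_u-Q_y)-\tr Q_y .
\end{equation}

For full blocks, let $H_k[u,y]:=|u^{(k)}|^2-|y^{(k)}|^2$, where $k$ labels the blocks. Then
\[
\min_{Z\in\BB}|u+Zy|^2=\sum_k\big(|u^{(k)}|-|y^{(k)}|\big)_+^2\le\sum_k\big(H_k[u,y]\big)_+ .
\]
By (E), write $Q=XX^*$ with each $H_k$ constant over the columns. Summing \eqref{eq:m2} over the columns gives \eqref{eq:point}.

Now consider one repeated block. By \eqref{eq:m2} with $Z=0$, the lower right block of $\Pi$ is $\preceq-I$. Hence $\max_y\Pi(\omega)[u,y]=\Pi(\omega)[u,Mu]$ for a bounded matrix function $M=M(\omega)$. Every $u\in\Ltwo$ is an input, so \eqref{eq:m1} gives $\int\Pi[\hat u,M\hat u]\ge0$ for all such $u$. By translation and density this extends to signals on the whole time axis. Thus $\Pi(\omega)[u,Mu]\ge0$ for all vectors $u$ and almost all $\omega$. Then \eqref{eq:m2} gives $|Mu|\le\gamma|u+\delta Mu|$ for $|\delta|\le1$, so $M$ has spectral radius less than one.

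Split $Q_u-Q_y=E_+-E_-$ into its positive and negative parts, and put
\[
Q':=Q+\begin{bmatrix}I\\M\end{bmatrix}\Big(\sum_{l\ge0}M^lE_-M^{*l}\Big)\begin{bmatrix}I\\M\end{bmatrix}^* .
\]
Then $Q'_u-Q'_y=E_+$, $Q'_y\succeq Q_y$ and $\tr\Pi Q'\ge\tr\Pi Q$. Write $Q'=XX^*$ with $X$ square, and let $U,Y$ be the upper and lower halves of $X$. Polar decomposition and \eqref{eq:PS} give a unitary $V$ with $|U-YV|^2\le\tr E_+$. As in \cite{Ra}, multiply $X$ on the right by a unitary matrix that diagonalizes $V$. The new columns satisfy $\sum_k|U_k-\delta_kY_k|^2\le\tr E_+$ with $|\delta_k|=1$. Summing \eqref{eq:m2} over them gives \eqref{eq:point}.

By \eqref{eq:m1} and \eqref{eq:point}, for each $Q\in\mathcal C(\HH)$ there is a measurable $W(\omega)\in\mathcal W$ with
\[
\gamma^2\int\tr W(Q_u-Q_y)\ge\int\tr Q_y .
\]
The measurable $\mathcal W$-valued functions form a convex weak-$*$ compact set. By the minimax theorem, a single $W$ serves for all $Q$. Extend it to $\omega<0$ by conjugation. The function $\gamma^2W+\frac12I$ is bounded and uniformly positive definite. Blockwise spectral factorization \cite{RR} therefore writes it as $D(i\omega)^*D(i\omega)$ with $D^{\pm1}$ bounded, analytic and real. This $D$ satisfies \eqref{eq:D}.
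\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sg}]
Multiplying $\Sigma$ by a constant shows that it is enough to prove each part for one value of $\alpha$.

(a) Take $\alpha=1$. Sufficiency is the small-gain theorem, since $D$ commutes with $\Delta$. Necessity follows from Theorem~\ref{thm:iqc} and Lemma~\ref{lem:D}.

(b) We construct a separating form, then a complex static nonlinearity, and finally a real system.

{\it The form.} Either there are at least three blocks, or there are two and one of them is repeated. In the first case select one coordinate from each of three blocks. In the second, select two coordinates from a repeated block, followed by one from the other block. Let $A,B\in\C^{m\times2}$ vanish outside the selected rows, and on these rows let, respectively,
\[
A=\begin{bmatrix}1&0\\1&1\\1&i\end{bmatrix},\
B=\begin{bmatrix}0&1\\1&-1\\1&-i\end{bmatrix};\qquad
A=\begin{bmatrix}1&0\\0&-1\\1&0\end{bmatrix},\
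B=\begin{bmatrix}1&0\\0&1\\0&1\end{bmatrix}.
\]
In both cases $A$ has rank two, and
\begin{equation}\label{eq:bal}
\tr WAA^*=\tr WBB^*\qquad\text{for every $W$ that commutes with }\BB .
\end{equation}
Let $X:=\left[\begin{smallmatrix}A\\B\end{smallmatrix}\right]$ and $\mathcal E:=\{(-Zy,y)\mid Z\in\BB,\ y\in\C^m\}$. We claim that $XX^*$ is not a sum of matrices $xx^*$ with $x\in\mathcal E$. Otherwise these vectors would have the form $x=Xz$, with $\sum zz^*=I$. In the first case each $z$ would satisfy
\[
|z_1|^2\le|z_2|^2,\qquad\operatorname{Re}\bar z_1z_2\le0,\qquad\operatorname{Im}\bar z_1z_2\ge0 .
\]
Summation forces equality throughout, so $z=0$. In the second case each $z$ would satisfy $z_1z_2=0$ and $|z_1|\le|z_2|$, so $z_1=0$. Both contradict $\sum zz^*=I$.

These sums form a closed convex cone. So there is a Hermitian form $\Pi_0$ that is negative on $\mathcal E\setminus\{0\}$ and has $\tr\Pi_0XX^*>0$. Let $H[u,y]:=|u|^2-|y|^2$. By (E) and \eqref{eq:bal}, after a unitary right multiplication the two columns $(u_\pm,y_\pm)$ of $X$ satisfy $\Pi_0>0$ and $H=0$. Since $H\le0$ on $\mathcal E$, for large $t$ the form $\Pi:=\Pi_0+tH$ is negative on $\mathcal E\setminus\{0\}$, positive at $(u_\pm,y_\pm)$, and positive at all $(u,0)\ne0$. It is concave in $y$, because $(0,y)\in\mathcal E$. By compactness we can fix $\alpha>1$ such that
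\begin{equation}\label{eq:neg}
\Pi[-Zy,y]\le0\qquad\text{for all }Z\in\alpha\BB,\ y\in\C^m .
\end{equation}

{\it The nonlinearity.} The vectors $u_\pm$ are linearly independent. Choose smooth functions $\beta_\pm:\C^m\setminus\{0\}\to[0,1]$, constant on complex lines, equal to one at $u_\pm$, and supported in narrow disjoint cones about $\C u_\pm$. Define
\[
\mathcal N(u):=\sum_\pm\beta_\pm(u)\frac{u_\pm^*u}{|u_\pm|^2}\,y_\pm,\qquad\mathcal N(0):=0 .
\]
This map is globally Lipschitz and $\mathcal N(\lambda u_\pm)=\lambda y_\pm$ for $\lambda\in\C$. If the cones are narrow enough, continuity and concavity in $y$ give $\Pi[u,\mathcal N(u)]>0$ for $u\ne0$. Hence $\Pi[u,\mathcal N(u)]\ge\epsilon|u|^2$ for some $\epsilon>0$.

{\it The system.} For $\nu>0$ consider the complex filters
\[
b(s):=\frac\nu{s-i+\nu}\cdot\frac{s+i}{s+i+\nu},\qquad\bar b(s):=\overline{b(\bar s)} .
\]
They satisfy $\|b\|_\infty\le1$, $\|b\bar b\|_\infty\le\nu$, $b(-i)=0$ and $|b(i)|^2=4/(4+\nu^2)$. Define the real system $\Sigma$ by
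\[
U=bu,\qquad Y=\mathcal N(U),\qquad y=bY+\bar b\,\bar Y=2\operatorname{Re}(bY).
\]
It has fading memory by Remark~\ref{rem:fm}. All its loops are well-posed: $b$ is strictly proper, so $\Delta\Sigma$ is a contraction in the norms $\|e^{-\lambda t}P_T\cdot\|_2$ for large $\lambda$.

Let $\Delta\in\LL(\alpha\BB)$, $(u,y)\in\GG$ and $e:=u+\Delta y$. Then
\[
E:=U+b^2\Delta Y=be-b\bar b\,\Delta\bar Y .
\]
The values of $b^2\Delta$ lie in $\alpha\BB$. By \eqref{eq:neg} and Plancherel's theorem, $\int_0^\infty\Pi[U-E,Y]\,dt\le0$. On the other hand $\int_0^\infty\Pi[U,Y]\,dt\ge\epsilon\|U\|_2^2$. Subtracting, and using the Lipschitz bound on $\mathcal N$, gives a constant $c$ independent of $\nu$ and $\Delta$ with
\[
\|Y\|_2\le c\|E\|_2\le c\big(\|e\|_2+\alpha\nu\|Y\|_2\big).
\]
For small $\nu$ we get $\|y\|_2\le4c\|e\|_2$, and Lemma~\ref{lem:hom} yields $\gamma(\Delta)\le4c$.

It remains to bound the gain $\kappa$ of $D\Sigma D^{-1}$ from below. The response of $\Sigma$ to $P_T\operatorname{Re}(u_\pm e^{it})$ is $P_T\operatorname{Re}(b(i)^2y_\pm e^{it})$, up to transients whose norm is bounded in $T$. Along a sequence $T\to\infty$, the Fej\'er averages of $D(i\omega)^*D(i\omega)$ about $\omega=1$ converge to a matrix $W\succ0$ that commutes with $\BB$. Along this sequence,
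\[
\tfrac2T\,\|DP_T\operatorname{Re}(ve^{it})\|_2^2\to W[v]\qquad(v\in\C^m).
\]
Hence $|b(i)|^4W[y_\pm]\le\kappa^2W[u_\pm]$. Adding the two inequalities and using \eqref{eq:bal} gives $\kappa\ge4/(4+\nu^2)$. This exceeds $1/\alpha$ for small $\nu$.
\end{proof}

We turn to passivity. Let $n_s=0$, and regard the $n_f$ blocks as {\it ports} of any dimension. A {\it termination} is a block-diagonal linear environment, that is, an independent environment at each port. A scaling now consists of one scalar filter per port. As in \cite{KS}, we give a version with strict passivity and a version suited to systems without direct feedthrough.

\begin{thm}\label{thm:pass}
Let $\Sigma$ be a fading-memory system with one or two ports.
\begin{enumerate}
\item[\rm(a)] The gain of $\Sigma\|\Delta$ is bounded uniformly over all passive terminations if and only if $D\Sigma D^{-1}$ is strictly passive for some scaling $D$.
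\item[\rm(b)] The gain of $\Sigma\|\Delta$ is finite for each output strictly passive termination if and only if, for each $\epsilon>0$, there is a scaling $D$ such that $D\Sigma D^{-1}+\epsilon I$ is passive.
\end{enumerate}
For three or more ports, both `only if' statements are false.
\end{thm}

\begin{proof}
{\it Sufficiency.} Scalings commute with terminations. We may therefore take $D=I$, at the cost of a factor $\|D\|_\infty\|D^{-1}\|_\infty$ in the gain. Then (a) is the passivity theorem; see \cite[Section 3]{KS}. For (b), take $\epsilon$ smaller than an output strict passivity constant $\epsilon'$ of $\Delta$. With $e=u+\Delta y$, on every finite horizon,
\[
\langle e,y\rangle\ge\epsilon'\|e-u\|_2^2-\epsilon\|u\|_2^2 .
\]
Since $\Sigma$ has finite gain, this bounds $\|u\|_2$ and $\|y\|_2$ by multiples of $\|e\|_2$.

{\it Necessity in} (a). Put $u':=u+y$, $y':=u-y$ and $\Delta':=(I-\Delta)(I+\Delta)^{-1}$. A passive termination gives $\Delta'\in\LL(\BB)$, and every element of $\LL(\BB)$ of norm less than one arises in this way. The loop equation is equivalent to
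\begin{equation}\label{eq:scat}
u'+\Delta'y'=(e_1-e_2)+\Delta'(e_1+e_2).
\end{equation}
Choose $e_1=-e_2=(u'+\Delta'y')/2$. Uniform stability gives $\|y'\|_2\le\gamma_0\|u'+\Delta'y'\|_2$ on the set $\HH:=\{(u',y')\mid(u,y)\in\GG\}$. By continuity this holds for all $\Delta'\in\LL(\BB)$. Lemmas~\ref{lem:open} and~\ref{lem:D} give \eqref{eq:D} on $\HH$. This reads $4\langle Du,Dy\rangle\ge\|u\|_2^2+\|y\|_2^2$, so $D\Sigma D^{-1}$ is strictly passive.

{\it Necessity in} (b). The set $\KK:=\{(I+Z)/(2\epsilon)\mid Z\in\BB\}$ is a value set, and its environments are output strictly passive. Theorem~\ref{thm:iqc} gives a $\gamma$-multiplier for $\GG$ and $\KK$. In the variables $(2\epsilon u+y,\ y)$ it becomes a $\gamma/(2\epsilon)$-multiplier for $\BB$. By Lemma~\ref{lem:D}, $\|Dy\|_2\le\|D(2\epsilon u+y)\|_2$ on $\GG$. Equivalently, $\langle Du,Dy\rangle+\epsilon\|Du\|_2^2\ge0$.

{\it Three or more ports.} Let $\Sigma'$ be the system of Theorem~\ref{thm:sg}(b) with $\alpha=1$. Since $I\in\BB$, the map $I+\Sigma'$ has a causal inverse with finite gain. Thus $y'=\Sigma'u'$ defines a fading-memory system $\Sigma:u\mapsto y$. By \eqref{eq:scat}, it is uniformly stable with all passive terminations. If $D\Sigma D^{-1}+\epsilon I$ were passive with $\epsilon<1/2$, the squared gain of $D\Sigma'D^{-1}$ would be at most $(1+2\epsilon)/(1-2\epsilon)$. For small $\epsilon$ this contradicts Theorem~\ref{thm:sg}(b).
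\end{proof}

The two-port case describes, for instance, a nonlinear teleoperator placed between an operator and an object, both modelled as unknown passive linear systems. Under fading memory, passivity up to two filters, in the sense of Theorem~\ref{thm:pass}, is the only way to guarantee stable interaction. The filters cannot be omitted, even for one port.

\begin{example}
Let $\Sigma_0v:=\max(v,0)$ be a one-way damper, let $D(s):=(s+1)/(s+2)$, and put $\Sigma:=D^{-1}\Sigma_0D$. By Theorem~\ref{thm:pass}(b), $\Sigma$ is stable with every output strictly passive linear environment. Let $v_1,v_2$ be the indicator functions of $[0,1)$ and $[1,2)$, and apply $u=D^{-1}(v_1-av_2)$ with $a>0$. Then $y=D^{-1}v_1$, and
\[
\langle u,y\rangle=\|D^{-1}v_1\|_2^2-a\langle D^{-1}v_2,D^{-1}v_1\rangle .
\]
The last inner product is positive, because $D^{-1}=1+1/(s+1)$ has a positive impulse response. Hence $\langle u,y\rangle<0$ for large $a$, and $\Sigma+\epsilon I$ is not passive for small $\epsilon$.
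\end{example}

\section{Conclusions}\label{sec:con}

For a nonlinear fading-memory system, stability with every linear environment from a value set forces a separating IQC. For well-posed loops, IQCs also give the exact worst-case gain. Scalings suffice for all such systems precisely when $2n_s+n_f\le2$. Beyond this threshold there are robustly stable nonlinear systems that no scaling certifies, although a general multiplier always does.

Several questions remain open. We have not shown when the multipliers can be taken rational, which is what a finite-dimensional state space certificate would need. The proof gives no useful bound on the order of the environments that approach the worst case. It also does not cover real parametric uncertainty, or systems without fading memory.

\end{document}
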